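# Output stream of a leaky integrate-and-fire neuron: exact smoothness of the interspike interval density, and its number of modes for threshold two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leaky integrate-and-fire neuron with threshold $V_0$ receives a Poisson stream of excitatory impulses of fixed height $h<V_0$ and returns to rest after each spike. For every such threshold, the density of output interspike intervals is shown to be piecewise analytic, with exactly $\lfloor V_0/h\rfloor-1$ continuous derivatives. Its possible break points are listed explicitly. For $h<V_0<2h$ we find the exact input intensity below which the density is multimodal, and prove that it has at most three modes. Three modes do occur.

## 1 Introduction

The leaky integrate-and-fire neuron with Poisson input [1] is usually treated in the diffusion approximation. Passage times of one-dimensional diffusions are unimodal [2], so in that approximation the density $P(t)$ of interspike intervals (ISI) has a single peak. This need not be so when a few impulses suffice to trigger the neuron.

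For a neuron with threshold two, that is, with $h<V_0<2h$, Vidybida [3] proved that $P(t)$ exists and is continuous, and wrote it as a finite sum of multiple integrals. Evaluating the first terms, he observed two modes for one set of parameters. In the same regime, the mean ISI was found in [4] and the moment-generating function in [5]. Kravchuk [6] gave a procedure that expresses $P(t)$ through multiple integrals for higher thresholds. These representations leave open how smooth the density is and which shapes it can take.

We answer the first question for all $V_0>h$. Theorem 1 replaces the continuity theorem of [3] by piecewise analyticity, the exact smoothness class, and a formula for the jumps of the derivatives.

We study the second question for $h<V_0<2h$. Theorem 2 gives a necessary and sufficient condition for multimodality, and the sharp bound three for the number of modes on the whole half-line.

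## 2 Statement of the problem

### 2.1 The neuron

Between input impulses the excitation $V$ decays exponentially with relaxation time $\tau$. Each impulse adds $h$ to it. When $V$ exceeds $V_0$, the neuron fires and $V$ is set to $0$.

We choose units in which $\tau=h=1$, and write $b=V_0/h>1$.

### 2.2 The input stream

Impulses arrive at the points $l_1<l_2<\dots$ of a Poisson process of intensity $\lambda>0$. Following [3], we call $l_1,\dots,l_N$ *silent* if these impulses, applied to a neuron at rest, produce no spike. In the variables $x_i=e^{l_i}$, the closure of the set of silent sequences is the polyhedron

$$\Pi_N:\qquad 1\le x_1\le\dots\le x_N,\qquad x_1+\dots+x_i\le b\,x_i\quad(b<i\le N).\tag{1}$$

For $i\le b$ the threshold condition holds automatically.

### 2.3 The output stream

The spikes form a renewal process, and an ISI has the law of the first firing time from rest. This time is almost surely finite, since more than $b$ impulses in a short enough interval trigger the neuron. The probability that it exceeds $t$ is

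$$S(t)=e^{-\lambda t}\sum_{N\ge0}\lambda^NA_N(t),\qquad A_0=1,\qquad A_N(t)=\int_{\Pi_N\cap\{x_N\le e^t\}}\frac{dx_1\cdots dx_N}{x_1\cdots x_N}.\tag{2}$$

Only the terms with $N\le be^t$ contribute. The required density is $P=-S'$.

## 3 Existence of $P(t)$, smoothness in $t$

**Definition 1.** A *pattern* is a sequence $\mathbf j=(j_0,\dots,j_q)$, $q\ge1$, of positive integers such that $j_0\le b$, $j_1,\dots,j_q<b$ and $j_0+j_1>b$. Its size is $|\mathbf j|=j_0+\dots+j_q$. Its duration and weight are

$$t(\mathbf j)=\ln\frac{j_0}{b-j_1}+\sum_{i=2}^q\ln\frac b{b-j_i},\qquad C(\mathbf j)=\frac{j_0^{j_0}}{j_0!}\,\frac{j_q}b\prod_{i=1}^q\frac{b\,(j_i-b)^{j_i-1}}{j_i!}.$$

A pattern describes $j_0$ simultaneous impulses at time $0$, followed by simultaneous groups each of which brings $V$ exactly to the threshold. Let $\Sigma$ be the set of all durations. It is locally finite.

**Theorem 1.** *For all $b>1$ and $\lambda>0$ the following hold.*

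*(a) The density $P$ exists and is real analytic on $(0,\infty)\setminus\Sigma$.*

*(b) Let $t\in\Sigma$, and let $N$ be the least size of a pattern of duration $t$. Then $P$ is of class $C^{N-2}$ near $t$, and*

$$P^{(N-1)}(t+)-P^{(N-1)}(t-)=-\lambda^Ne^{-\lambda t}\sum_{|\mathbf j|=N,\ t(\mathbf j)=t}C(\mathbf j).\tag{3}$$

*(c) With $n=\lfloor b\rfloor$, the density belongs to $C^{n-1}(0,\infty)$ but not to $C^n(0,\infty)$.*

*(d) If $b\le2$ or $b$ is transcendental, the jump (3) is nonzero at every point of $\Sigma$.*

We examine the integrals (2) vertex by vertex, as in Lawrence's formula for the volume of a polytope [7].

**Lemma 1.** *Let $\Pi\subset\mathbb R^N$ be a convex polyhedron, $\ell$ a linear function whose sublevel sets in $\Pi$ are compact, and $\omega$ a function analytic near $\Pi$. Suppose that at each vertex $v$ exactly $N$ of the defining inequalities, $\sigma_1,\dots,\sigma_N\ge0$, are equalities, and that $\ell-\ell(v)=\sum\nu_i\sigma_i$ with all $\nu_i\ne0$.*

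*Then $\Phi(y)=\int_{\Pi\cap\{\ell\le y\}}\omega$ is of class $C^{N-1}$ and is analytic away from the values $\ell(v)$. Each vertex contributes to $\Phi^{(N)}$ a jump at $\ell(v)$ equal to*

$$\frac{\omega(v)}{|\det(\partial\sigma/\partial x)|\,\nu_1\cdots\nu_N}.$$

*Proof.* Between consecutive values $\ell(v)$, and beyond the last one, the section $\Pi\cap\{\ell=y\}$ has a fixed combinatorial type and its vertices are affine in $y$. Barycentric subdivision expresses $\Phi'(y)$ as a finite sum of integrals, over a fixed simplex, of functions analytic in $y$. Thus each piece of $\Phi$ is analytic, up to and including its ends.

Near a given level, apply a smooth partition of unity. A point other than a vertex lies in the relative interior of a face of positive dimension. That face contains a vertex, so $\ell$ is not constant on it. Translation along the face shows that a small neighbourhood of the point gives a $C^\infty$ contribution.

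After a shift of $y$, a vertex contributes

$$\Phi_\chi(y)=\int_{\mathbb R_+^N}\chi(\sigma)\,\mathbf 1\Big\{\sum\nu_i\sigma_i\le y\Big\}\,d\sigma,$$

where $\chi\in C_c^\infty$ and $\chi(0)=\omega(v)/|\det(\partial\sigma/\partial x)|$. Integration by parts gives

$$\nu_N\Phi_\chi'=\widetilde\Phi_\chi+\Phi_{\partial_N\chi},$$

where $\widetilde\Phi_\chi$ is the same integral over the facet $\sigma_N=0$. In dimension zero the integral equals $\chi(0)\mathbf 1\{y\ge0\}$, and in positive dimension it is continuous. Induction on $N$, with repeated use of the identity, shows that every $\Phi_\chi$ is $C^{N-1}$ and that $\Phi_\chi^{(N)}$ jumps by $\chi(0)/(\nu_1\cdots\nu_N)$. ∎

*Proof of Theorem 1.* Split the coordinates of a point of $\Pi_N$ into maximal groups of equal values, of sizes $j_0,\dots,j_q$.

A threshold inequality in (1) can be an equality only at the last index of a group, since otherwise the next inequality would fail. It cannot be an equality in the initial group, since that would mean $i=b$. So at most $1+(N-q-1)+q=N$ inequalities are equalities. This number is reached exactly when $x_1=1$ and every later group ends at the threshold.

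Consequently the vertices correspond to the patterns of size $N$, with $x_N=e^{t(\mathbf j)}$. The exception is $N\le b$, when the only vertex is $(1,\dots,1)$.

Fix a vertex. Let $u_i$ be the last coordinate of group $i$, and $U_i$ the sum of all coordinates up to and including it. The functions that vanish at the vertex are

- $\sigma_0=x_1-1$;
- $\sigma_i=bu_i-U_i$ for $1\le i\le q$;
- the successive differences $d_{i,p}$, $1\le p<j_i$, within group $i$.

With $D_i=\sum_pp\,d_{i,p}$ we have

$$U_0=j_0(1+\sigma_0)+\sum_p(j_0-p)d_{0,p},$$

$$(b-j_i)u_i=U_{i-1}-D_i+\sigma_i,\qquad (b-j_i)U_i=b(U_{i-1}-D_i)+j_i\sigma_i .$$

Solve these relations for $x_N=u_q$, and let $y$ be its value at the vertex. The coefficients, divided by $y$ and with $u_i$ taken at the vertex, are:

| $\sigma_0$ | $d_{0,p}$ | $d_{i,p}$, $i\ge1$ | $\sigma_i$, $1\le i<q$ | $\sigma_q$, $q\ge1$ |
|---|---|---|---|---|
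| $1$ | $\dfrac{j_0-p}{j_0}$ | $\dfrac{-p}{(b-j_i)u_i}$ | $\dfrac{j_i}{b(b-j_i)u_i}$ | $\dfrac1{(b-j_q)u_q}$ |

None of them is zero, so Lemma 1 applies. The Jacobian matrix is block triangular, and its determinant has modulus $\prod_{i\ge1}(b-j_i)$. Also $\omega(v)=\prod u_i^{-j_i}$. Multiplying out, we find that the vertex contributes the jump $y^{-N}C(\mathbf j)$ in the variable $y$. In the variable $t=\ln y$ it therefore contributes the jump $C(\mathbf j)$ to $A_N^{(N)}$. Since $A_1=t$ and $A_N\in C^{N-1}$, statements (a) and (b) follow from (2).

Every pattern has size at least $n+1$. Those of size $n+1$ have the form $(j,n+1-j)$, and $(n,1)$ is among them. Their durations $\ln\frac j{j+b-n-1}$ are distinct, so no cancellation occurs in (3). This proves (c).

If $b\le2$, all weights are positive. If $b$ is transcendental, the number $e^{t(\mathbf j)}=j_0b^{q-1}/\prod_{i\ge1}(b-j_i)$ determines the multiset $\{j_1,\dots,j_q\}$, and hence the sign of $C(\mathbf j)$. This proves (d). ∎

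## 4 The slope of $P(t)$ for threshold two

In this section and the next, $1<b<2$. Put

$$a=b-1,\qquad \theta=\ln\frac1a,\qquad c=\ln\frac ba,\qquad \delta=c-\theta=\ln b,\qquad \beta=e^{-c}=\frac ab.$$

The times $\theta$ and $c$ are $T_2$ and $T_3$ of [3]. Let

$$m(s)=\frac1{e^s-1},\qquad L(s)=\ln(1+m(s)).$$

Then $L'=-m$, $m'=-m-m^2$, $m(c)=a$ and $L(c)=\delta$.

Convolutions are taken on $[0,\infty)$, and $f_\pm=\max(\pm f,0)$. Define

$$I=\mathbf 1_{[0,c]},\qquad k=(1+m)\mathbf 1_{(c,\infty)},\qquad g=1-k,\qquad G=1*g,$$

$$K=1*k,\qquad K_2=1*K,\qquad K_3=1*K_2.$$

Thus $G(s)=s$ on $[0,c]$, while $G=\theta+L$ and $K=\ln(a/m)$ on $[c,\infty)$.

The series $\mathcal R=\sum_{j\ge0}\lambda^jk^{*j}$, in which $k^{*0}$ is the unit mass at $0$, is locally a finite sum of positive measures. Put

$$J=g*\mathcal R,\qquad H=1*J=G*\mathcal R\ge0,\qquad \psi=g*k=G-g*g,\qquad \Psi=1*\psi .$$

The next lemma is a time-domain form of [5, Eq. (21)]. We give a short proof that uses the excitations as integration variables, as is done in [6].

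**Lemma 2.** *$P(t)=\lambda^2te^{-\lambda t}$ for $t\le\theta$, and*

$$P(\theta+s)=\lambda^2e^{-\lambda(\theta+s)}\big(\theta+\lambda(1*H)(s)\big),\qquad s\ge0.$$

*Proof.* Let $y_i$ be the excitation just before impulse $i+1$. For $N\ge2$, the gaps of silent sequences correspond bijectively to the points of $(0,a]^{N-1}$, and Lebesgue measure becomes $\prod dy_i/y_i$. Moreover,

$$l_N-l_1=\sum_{i\le N-2}\ln(1+1/y_i)-\ln y_{N-1}.$$

Substituting $y_i=m(v_i)$ for $i\le N-2$ gives $A_N''(t)=(1*k^{*(N-2)})(t-\theta)$. Hence

$$e^{\lambda t}S(t)=1+\lambda t+\lambda^2(1*1*1*\mathcal R)(t-\theta),$$

where the last term is zero for $t<\theta$. Now differentiate and use $\lambda\,1*\mathcal R-\mathcal R=\lambda J-k^{*0}$. ∎

It follows that

$$P'(\theta+s)=-\lambda^3e^{-\lambda(\theta+s)}w(s),\qquad w=\theta+\lambda\,1*H-H.$$

Write $\eta=w'=\lambda H-J$. From $J=g+\lambda k*J$ we obtain

$$w=\theta-G+\lambda g*H=\theta-G+\lambda g*G+\lambda^2\Psi*J,\tag{4}$$

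$$\eta=-g+\lambda g*J=-g+\lambda g*g+\lambda^2\psi*J,\tag{5}$$

$$\eta=F+\lambda k*\eta,\qquad F=\lambda G-g.\tag{6}$$

The function $\eta$ is continuous on $(c,\infty)$. On the first two intervals,

$$w=\theta-s+\lambda s^2/2\qquad(0\le s\le c),\tag{7}$$

$$w=-L+\lambda(s^2/2-2K_2)+\lambda^2K_3,\qquad \eta=m+\lambda(s-2K)+\lambda^2K_2\qquad(c<s\le2c).\tag{8}$$

## 5 The number of modes

A *mode* is a point of local maximum of $P$. Put

$$\lambda_c=\max_{0<s\le c}\frac{2(s-\theta)}{s^2}=\begin{cases}2(c-\theta)/c^2,&1<b\le\frac{1+\sqrt5}2,\\[2pt] 1/(2\theta),&\frac{1+\sqrt5}2\le b<2.\end{cases}$$

**Theorem 2.** *Let $1<b<2$.*

*(a) $P$ has exactly one mode if and only if $\lambda\ge\lambda_c$.*

*(b) If $\lambda<\lambda_c$, then $P$ has two or three modes, the first of them at $t=\theta$. It has exactly two if in addition $b\le3/2$ or $\lambda\le(b-1)/2$.*

*(c) There are $\lambda_*\in(0.9,1.25)$ and $\varepsilon>0$ such that $P$ has exactly three modes whenever $2-\varepsilon<b<2$ and $|\lambda-\lambda_*|<\varepsilon$.*

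The proof takes up the rest of this section. Decimal constants are rounded in the direction that preserves each inequality.

### 5.1 The critical intensity

By (7), $\lambda\ge\lambda_c$ means exactly that $w\ge0$ on $[0,c]$. Assume this. By (6),

$$w=f*\mathcal R,\qquad f=\theta+1*F-\lambda\theta K.$$

Here $f=w$ on $[0,c]$, and $f'=(1-\lambda\theta)m+\lambda L$ on $(c,\infty)$. If $\lambda\theta\le1$, then $f$ increases strictly after $c$. If $\lambda\theta>1$, then after $c$

$$f\ge w(c)-(\lambda\theta-1)\delta=\lambda(\theta^2+\delta^2)/2>0.$$

In both cases $w\ge f>0$ with the exception of at most one point. The only mode is therefore $\min(\theta,1/\lambda)$.

Now let $\lambda<\lambda_c$. Then $\lambda\theta<1/2$, so $P$ increases on $(0,\theta)$. As $w(0)>0$, the point $\theta$ is a mode. The other modes correspond to the *upcrossings* of $w$, the zeros at which $w$ passes from negative to positive values.

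By (7), $w$ takes a negative value. Each negative value is followed by a positive one, because $P$ is positive and integrable. So a second mode exists, and (a) is proved. For (b) we have to bound the number of upcrossings.

### 5.2 The case $a\le1/2$

**Lemma 3.** *If $a\le1/2$, then $\eta+w>0$ on $(c,\infty)$.*

*Proof.* Put $\gamma=g+G$. By (4) and (5), on $(c,\infty)$

$$\eta+w=m-L+\lambda(g*\gamma)*\mathcal R.$$

Since $m>L$, it suffices to show that $g*\gamma\ge0$.

We have $\gamma\le\theta+(1+\delta)I$ everywhere, and $\gamma\ge\theta-m^2/2$ after $c$. Also $\int_c^\infty m^2=a-\delta$ and $\int_c^{2c}m=\ln(1+\beta)$. Hence for $s\ge2c$

$$g*\gamma\ge\theta c-\frac{a-\delta}2-\theta\delta-(1+\delta)\ln(1+\beta)\ge0.480-0.048-0.405>0.$$

On $[0,2c]$ we have $g*\gamma=s+s^2/2-2K-2K_2$. This is positive on $(0,c]$. On $[c,2c]$ its second derivative is $2m^2-1<0$, and it is positive at both ends. ∎

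### 5.3 Estimates for $a\ge1/2$

Until the end of Section 5.5, let $1/2\le a<1$ and $\mu=\lambda/a$. Then $\ln2\le c\le\ln3$ and $1/3\le\beta\le1/2$. For $s=2c+x$, $x\ge0$, put

$$r=K(c+x)=\ln(1+b(e^x-1)),\qquad \xi=2r-x=s-2\theta-2L(s-c),$$

$$y=\beta e^{-r},\qquad E=\frac{(1+y)\ln(1+y)}y.$$

The function $r$ is concave, $x\le r\le2x$, and $1\le\xi'\le1+2a$. At $s=3c$,

$$r=r_1:=\ln(2+1/a)=c+\ln(1+\beta),\qquad y=\frac{a^2}{b(1+2a)}\le\frac16 .$$

We have $r_1\ge\ln3$, $c\le0.8r_1$ and $ar_1\le\ln3$. The function $E(s)$ decreases to $1$, with $E(2c)\le1.217$ and $E(3c)\le1.08$.

Direct computation, using $m(v)m(s-v)=m(s)\big(1+m(v)+m(s-v)\big)$, gives for $s\ge2c$

$$m=\frac{ay}{1+y},\qquad \int_{s-c}^sm=\ln(1+y)=\frac{Em}a,\qquad g*g=m\Big(\xi-\frac{2E}a\Big).\tag{9}$$

Thus $\psi=K$ on $[0,2c]$, and on $[2c,\infty)$

$$\psi=\theta+m\rho,\qquad \rho=\frac Lm+\frac{2E}a-\xi .$$

The sum $L/m+2E/a=[\ln(1+m)-2\ln(1-m/a)]/m$ is a power series in $m$ with positive coefficients and constant term $1+2/a$. Therefore

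$$\rho'\le-1,\qquad \rho\ge1+2/a-\xi\ge3-s.\tag{10}$$

**Lemma 4.**

*(i) $m\rho\ge-0.02$, $\ \int_0^\infty\psi_-\le0.053$, and $\psi(v)\le\theta+4.4e^{-v}/a$ for all $v\ge0$.*

*(ii) On $[2c,3c]$, the function $X=b\,I*\psi$ satisfies $X\ge\max(0.585,\ 0.76-0.16r)$.*

*(iii) The number $M=\int_c^{2c}e^vJ_-(v)\,dv$ satisfies $\mu^2M\le\mu/2$. If $\mu\ge1/2$, then $\mu^2M\le\mu/2-0.1$.*

*Proof.* (i) By (10), $m\rho\ge-1.053(s-3)_+e^{-s}$, which gives the first two bounds. Next,

$$\psi(2c)-\theta=\ln\frac{1+\beta}{1-\beta}\le2.2\beta.$$

The function $\psi$ is nondecreasing up to $2c$, and afterwards both $\rho$ and $e^vm(v)$ decrease. So $\psi(v)\le\theta+2.2\beta e^{2c-v}$, and $2.2/\beta\le4.4/a$.

(ii) We have $(1+2a)c=c\coth(c/2)\le2.2$. By (10), $\rho>0$ on $[2c,3c]$, so $\psi$ decreases there. Hence $X'=b(\psi(s)-K(s-c))$ decreases, and $X$ is concave.

At the left end, the concavity of $K$ on $[c,2c]$ and the bound $bc\ge2\ln2$ give

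$$X(2c)=bK_2(2c)\ge bcr_1/2\ge\ln2\,\ln3>0.76.$$

At the right end, apply Chebyshev's integral inequality to the decreasing functions $m$ and $1+2/a-(1+2a)x$, the second of which is at most $\rho$. Since $\ln(1+y)\ge0.924y$ for $y\le1/6$,

$$X(3c)\ge b\theta c+b\cdot\frac{1.9}a\cdot\frac{0.924\,a^2}{b(1+2a)}\ge(1-a)+0.585a\ge0.585.$$

Thus $X\ge0.76-0.175x/c$. Finally, $x/c\le r/r_1$ by the concavity of $r$.

(iii) On $(c,2c]$ we have $J=\lambda K-m$. The substitution $u=\mu K(v)$ gives

$$\mu^2M\le\int_0^1\mu\,(1-ue^{u/\mu})_+\,du\le\frac\mu2-\int_0^1\min\big(\mu(1-u),u^2\big)\,du.$$

For $\mu\ge1/2$ the last integral is at least $5/48$. ∎

### 5.4 The interval $(c,3c]$

**Lemma 5.** *The set $\{s\in(c,3c]:\eta(s)\le0\}$ is either empty or an interval that does not contain $3c$. It is empty if $\mu\le1/2$.*

*Proof.* We split $(c,3c]$ into three parts.

*On $(c,2c]$, $\eta$ is strictly convex.* Indeed, (8) gives $\eta''=m''-2\lambda m'+\lambda^2k>0$.

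*For $s\ge2c$ with $r\le0.4$, $\eta/m$ is strictly increasing.* Put $\phi=g*\psi$, which equals $K_2$ on $[0,2c]$. In the present range

$$\phi'+\phi=\psi(s)-br+(I*\psi)(s)+\int_c^sm(v)^2\psi(s-v)\,dv.$$

Here $m/a=a/(be^r+a)>a/4$, so (10) gives $\psi(s)\ge\theta+2m/a\ge1/2$. By Lemma 4(ii),

$$\phi'+\phi\ge0.5-0.8+0.348>0.$$

So $e^s\phi$ is nonnegative and nondecreasing from $0$ to the end of this range. The same then holds for $e^s(\phi*\mathcal R)=e^s(\psi*J)$, and hence for $(\psi*J)/m$. By (9), $(g*g)/m$ increases strictly. The claim follows from (5).

*For $2c\le s\le3c$ with $r\ge0.4$, $\eta$ is positive.* For $v>c$ we have $0\le\psi(s-v)\le r$, and $\psi(s-v)=0$ for $v>2c$. Therefore $\psi*J\ge X/b-r\beta M$. By (5), (9) and Lemma 4(iii),

$$\eta\ge m-\lambda B+\lambda^2X/b,\qquad B=2\ln(1+y)-m\xi+a\beta r/2.$$

Put $\zeta=\sqrt{e^r+\beta}$, so that $m=a\beta/\zeta^2$. The quadratic is positive for all $\lambda>0$ if $\zeta B/(2\beta)<\sqrt X$.

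We have $\ln(1+y)\le y/\sqrt{1+y}$. Also $x\le rc/r_1\le0.8r$, so $\xi\ge1.2r$. Together with $ar\le1.1$ and $a(e^r-1.9)\le1.1$, this gives

$$\frac{\zeta B}{2\beta}\le e^{-r/2}+\frac{ar(\zeta^2-2.4)}{4\zeta}\le Y:=e^{-r/2}\Big(1+0.275\min\big(r,(e^r-1.9)_+\big)\Big).$$

- If $e^r\le1.9$, then $Y^2=e^{-r}<0.76-0.16r$. By convexity it is enough to check this at $r=0.4$ and $r=\ln1.9$.
- If $1.9\le e^r\le3$, then $Y\le0.4775e^{-r/2}+0.275e^{r/2}<0.753$, again by convexity.
- If $e^r\ge3$, then $Y\le e^{-r/2}(1+0.275r)<0.753$, since this bound decreases in $r$.

As $0.753^2<0.585$, Lemma 4(ii) gives $Y<\sqrt X$ in each case.

The three parts together prove the first assertion. If $\mu\le1/2$, then $\lambda K<1$ on $(c,2c]$, so $\eta'=m'+\lambda(1-2k)+\lambda^2K<0$ there. Moreover,

$$\frac{\eta(2c)}{m(2c)}=1-2\mu E(2c)+\mu^2\,\frac{1+2a}b\,X(2c)\ge1-2.434\mu+\mu^2>0.$$

This proves the second assertion. ∎

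### 5.5 The half-line $[3c,\infty)$

**Lemma 6.** *If $\mu\le1/2$, then $\eta>0$ on $(c,\infty)$.*

*Proof.* Suppose that $s$ is the first zero of $\eta$ after $c$. By Lemma 5, $s>3c$.

Write $G=G_0+G_1$ with $G_0(v)=\min(v,\theta)$. Then $0\le G_1\le\delta$ on $[0,c]$, and $G_1=L$ after $c$. Since $G_0*J=\mathbf 1_{[0,\theta]}*H\ge0$ and $J\ge-\eta$,

$$g*H=G*J\ge-G_1*\eta.$$

Insert $J=\lambda H-\eta$ in (5), and put $\kappa=0.674a\ge\lambda(1+\lambda\delta)$. At the point $s$ we get

$$0\ge m-\lambda(g+\lambda G_1)*\eta\ge m-\kappa\,I*\eta+\lambda\big((m-\lambda L)\mathbf 1_{(c,\infty)}\big)*\eta .$$

Let $\Delta f=I*f-cf$. As $\eta(s)=0$, equation (6) gives $I*\eta=\Delta F+\lambda(\Delta k)*\eta$ at $s$. Therefore

$$0\ge m-\kappa\,\Delta F+\lambda\,p*\eta,\qquad p=(m-\lambda L-\kappa\,\Delta k)\mathbf 1_{(c,\infty)}.\tag{11}$$

On $[2c,\infty)$ we have $\Delta k=m(E-ac)/a\ge0$, so $p\le m$ there. On $(c,2c]$ the function $\Delta k=K-ck$ increases. Hence on all of $(c,\infty)$

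$$p/m\ge1-a/2-0.674(1.217-0.693a)>0.$$

Now $\eta\ge-1$ on $(0,c)$ and $\eta>0$ on $(c,s)$. It follows that

$$\lambda\,p*\eta\ge-\lambda\int_{s-c}^sm\ge-0.54m.$$

After $c$ we have $F=\lambda\theta+\lambda\ln(1+m)+m$. So $\Delta F\le(1+\lambda)(1.08-ac)m/a$ at $s$.

The function $ac=a\ln(1+1/a)$ is concave in $a$, whence $ac\ge0.405+0.287a$ on $[1/2,1]$. This gives $(1+a/2)(1.08-ac)\le0.665$. The right side of (11) is thus at least $(1-0.674\cdot0.665-0.54)m>0$, a contradiction. ∎

**Lemma 7.** *If $\mu\ge1/2$, then $\eta>0$ at every zero of $w$ in $[3c,\infty)$.*

*Proof.* We first show that $J\ge0$ on $[2c,\infty)$. Put $Q=k*J$. Then $J=g+\lambda Q$, $Q=\psi+\lambda k*Q$, and $Q=K\ge0$ on $[0,2c]$.

For $s\ge2c$ we have

$$\Psi(s-c)\ge e^{-r}(1.5r-1)_+.\tag{12}$$

Indeed, for $s\le3c$ the left side is at least $xr/2\ge r^2/4$, and $r^2e^r/4\ge er^3/4>1.5r-1$. For $s\ge3c$ it is at least $0.38-0.053$ by Lemma 4, whereas the right side is at most $1.5e^{-5/3}<0.284$.

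Suppose that $Q\ge0$ on $[0,s-c]$. Then $Q\ge\psi$ there. Using (10), (12), $\xi\le1.5r$ and $m\le ae^{-r}/2$, we find

$$Q(s)\ge\psi(s)+\lambda\Psi(s-c)\ge\frac{2m}a-m(\xi-1)+\frac a2\Psi(s-c)\ge\frac{2m}a.$$

By induction in steps of length $c$, this holds for all $s\ge2c$. Hence $J=\lambda Q-m\ge0$ there.

So $J\ge I-J_-$, and $J_-$ is supported in $[c,2c]$. By Lemma 4(iii), $M\le0.6$, whence $\int J_-\le\beta M\le0.3$. Parts (i) and (iii) of that lemma give

$$\lambda^2\psi*J_-\le0.3\,\theta\lambda^2+a(2.2\mu-0.44)\,m.\tag{13}$$

Now fix $s\ge3c$.

*Case 1: $\rho=\rho(s)\ge0$.* Here $\psi\ge0$ on $[0,s]$. By (9), (10) and Chebyshev's inequality,

$$I*\psi\ge\theta c+\int_{s-c}^sm(v)(\rho+s-v)\,dv\ge\theta c+(\rho+0.34)\frac ma.$$

Since $m\le1/7$, we also have $g*g=L-m\rho\ge(0.93-\rho)m$. Then (5) and (13) give

$$\eta/m\ge1+0.44a-a\mu(1.27+\rho)+a\mu^2(\rho+0.34).$$

This is positive provided that

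$$(1.27+\rho)^2<(4/a+1.76)(\rho+0.34).$$

We have $0\le\rho\le\rho(3c)\le2.16/a$. The last inequality holds at $\rho=0$ and at $\rho=2.16/a$, so by convexity it holds between them. Thus $\eta(s)>0$.

*Case 2: $\rho(s)<0$.* By (10), $z:=s-2\theta-2/a>1$. Hence $s>3+4\theta>4c$ and $1/m\ge19/a$. In particular, $2L(s-c)\le0.27$ and $2(E-1)/a\le0.11$.

By (9), $(g*g)(s)\ge(z-0.38)m$, while $(g*g)(v)\le(z+v-s)m(v)$ for $v\ge s$. Since $m(v)\le m(s)e^{s-v}$,

$$g*G=\theta^2-\int_s^\infty g*g\ge-(z+1)m.$$

Consequently $g*g+\frac12g*G\ge-0.38m$ at $s$.

Lemma 4 shows that $\psi+\frac12\Psi\ge0$ everywhere, so in $(\psi+\frac12\Psi)*J$ we may replace $J$ by the smaller function $I-J_-$. It also gives

$$I*\psi\ge\theta c-0.02c,\qquad W:=\int_0^{s-c}\psi_+\ge\frac{X(2c)+X(3c)}b\ge0.67,$$

$$\Psi*(I-J_-)\ge c(W-0.053)-0.3W\ge0.617c-0.201.$$

Together with (13), these bounds yield

$$\lambda^2\big(\psi+\tfrac12\Psi\big)*J\ge0.099\lambda^2-a(2.2\mu-0.44)m.$$

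Finally, (4), (5) and $1/m\ge19/a$ give

$$\frac{\eta+w/2}m\ge a\,(0.94-2.58\mu+1.88\mu^2)>0,$$

because the discriminant is negative. If $w(s)=0$, this means $\eta(s)>0$. ∎

### 5.6 Completion of the proof

*Statement (b).* Suppose that $a\le1/2$ or $\lambda\le a/2$. By Lemmas 3 and 6, either $e^sw$ or $w$ increases strictly on $[c,\infty)$. On $[0,c]$, $w$ is a convex parabola. So there is only one upcrossing, and there are two modes.

In the remaining case, (7) and Lemma 5 describe $w$ on $[0,3c]$. It decreases and then increases, and it may decrease and increase once more. Each of these changes is strictly monotone, and the last increase reaches $3c$. By Lemma 7, $w$ has at most one zero from the start of that last increase to infinity. Hence there are at most two upcrossings, and at most three modes.

*Statement (c).* The function $w$ defined by (4) depends continuously on $(a,\lambda)$ up to $a=1$. Take $a=1$, so that $\theta=0$, $c=\ln2$, and $K(v)=\ln(e^v-1)$ for $v\ge c$. Since $K$ is concave on $[c,2c]$, the chord bound and Jensen's inequality give

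$$0.3807<\frac{c\ln3}2\le K_2(2c)\le cK(3c/2)<0.4183,$$

$$0.0879<\frac{c^2\ln3}6\le K_3(2c)\le\frac{c^2}2K(4c/3)<0.1006.$$

By (8),

$$w(2c)=-\ln\tfrac43+2\lambda\big(c^2-K_2(2c)\big)+\lambda^2K_3(2c),\qquad \eta(2c)=\tfrac13-2\lambda\ln\tfrac32+\lambda^2K_2(2c).$$

Hence $w(2c)<-0.02$ at $\lambda=0.9$, and $w(2c)>0.004$ at $\lambda=1.25$. At both values $\eta(2c)<-0.02$, and by convexity in $\lambda$ the same holds between them.

So there is $\lambda_*\in(0.9,1.25)$ for which $w(2c)=0$ and $w'(2c)<0$. By (7), also $w(c)<0$. Thus $w$ has the signs $-,+,-$ at three successive points.

These signs persist for $(a,\lambda)$ close to $(1,\lambda_*)$ with $a<1$. By Section 5.1, we then have $\lambda<\lambda_c$, and a positive value of $w$ follows the last negative one. This gives two modes besides $t=\theta$. By (b) there are no others. ∎

## 6 Discussion

For $1<b<2$, the set $\Sigma$ consists of the points $T_2+iT_3$, $i\ge0$, at which a new term enters the sum of [3]. By (3), the first derivative of $P$ to be discontinuous at such a point $t$ has order $i+1$, and its jump is $-\lambda^{i+2}b^ie^{-\lambda t}$. For higher thresholds, the individual decay times that make up $t(\mathbf j)$ already appear in [6], where they delimit the integration domains.

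The example in [3] has $V_0=20$ mV, $h=11.2$ mV and $\tau=20$ ms. For this neuron $\lambda_c=1/(2T_2)\approx104\ \mathrm s^{-1}$. The intensity $62.5\ \mathrm s^{-1}$ used there lies below this value, which accounts for the observed second peak. Bimodality has also been found numerically in a version of the model with a time-dependent threshold [8]. By Theorem 2(c), a constant threshold and a single excitatory Poisson stream can produce three modes.

Two questions remain open. We have not counted the modes for $V_0\ge2h$. Also, for algebraic $b>2$, different patterns may have equal size and duration, and we have not excluded cancellation in (3) at such points. Such a cancellation would not affect statements (a)–(c) of Theorem 1.

## References

[1] R. B. Stein. Some models of neuronal variability. *Biophysical Journal* 7 (1967), 37–68.

[2] U. Rösler. Unimodality of passage times for one-dimensional strong Markov processes. *Annals of Probability* 8 (1980), 853–859.

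[3] O. K. Vidybida. Output stream of leaky integrate and fire neuron. I. Distribution of output interspike intervals (in Ukrainian). arXiv:1501.04874.

[4] A. K. Vidybida. Output stream of leaky integrate-and-fire neuron without diffusion approximation. *Journal of Statistical Physics* 166 (2017), 267–281.

[5] O. K. Vidybida and O. V. Shchur. Moment-generating function of output stream of leaky integrate-and-fire neuron. arXiv:2012.01501.

[6] K. Kravchuk. Leaky integrate-and-fire neuron under Poisson stimulation. arXiv:1607.06563.

[7] J. Lawrence. Polytope volume computation. *Mathematics of Computation* 57 (1991), 259–271.

[8] W. J. Wilbur and J. Rinzel. A theoretical basis for large coefficient of variation and bimodality in neuronal interspike interval distributions. *Journal of Theoretical Biology* 105 (1983), 345–368.
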